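# A Short Proof of the Guarantees for Dynamic Dual-Feedback Conformal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Online conformal methods are usually analysed by first confining the prediction threshold to a bounded interval. Du, Luo and Aickelin take this route to the dynamic regret bound for their Dynamic Dual-feedback Conformal Inference (DDCI). We give a shorter proof that omits this step. The comparator can be held constant, at no cost, between changes of the miscoverage indicator, and at each change the threshold is automatically within one update of the score range. Expanding a square then yields a sharper bound, for every miscoverage level and every fixed learning rate, with no Lipschitz assumption. A truncation argument gives the companion coverage theorem without its learning-rate restriction. These proofs also close a gap, since the threshold bound used in the original analysis can fail.

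## 1 Introduction

Prediction intervals for time series have to remain useful when the data distribution changes. Online conformal methods address this by adjusting a threshold after each observation [2, 3]. DDCI [1] adds two signals to the usual adjustment: an *actual feedback*, computed from the current threshold, and an *estimated feedback*, computed from an empirical quantile. Its guarantees are a dynamic regret bound [1, Theorem 4.4] and a long-run coverage bound [1, Theorem 4.6].

The only earlier proof of the regret bound that we know is the original one. It bounds the threshold by a four-case induction, applies an inexact mirror descent analysis, and splits the feedback into three terms, which are estimated using boundedness and Lipschitz continuity. The first stage is the delicate one, because the estimated feedback can push an already large threshold further upwards.

We show that the induction and the three-term decomposition can both be removed. Our contributions are the following.

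- We prove a sharper form of the regret theorem from a short feedback estimate and one telescoping sum. The main idea is to freeze the comparator on each run of covered or miscovered steps.
- We prove a coverage bound for all positive learning rates and all levels $\alpha$. It implies the original one under the small-$\alpha$ convention of [1, Appendix A.1].
- We give examples showing that the original threshold bound is false, and that two conventions used in the appendix of [1] cannot be dropped. The proofs do not depend on these examples.

## 2 Related Work

### 2.1 Conformal Inference under Non-exchangeability

Gibbs and Candès [2] obtained long-run coverage by showing that their iterate turns back whenever it leaves a fixed range. Angelopoulos, Barber and Bates [4] combined this observation with summation by parts to handle arbitrary learning rates, and [5] extends the turning-back principle to general restorative losses. Wu et al. [6] added an error-dependent feedback and obtained a coverage bound with a bias proportional to its slope. Our coverage proof uses the ideas of [2, 4, 6], but needs the threshold to turn back on one side only. We truncate it on the other.

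### 2.2 Dynamic Regret

The telescoping of squared distances against a moving comparator is due to Zinkevich [7]. It underlies the analyses in [1, 8], and ours as well. On an unbounded domain it leaves a term involving the size of the iterates, as discussed by Jacobsen and Cutkosky [9].

Piecewise-constant comparators are a standard device [10, 11], usually at the price of an approximation error. Baby and Wang [12] exploit the structure of the best comparator under a path-length constraint. Here the pieces are the runs of the miscoverage indicator, so there is no approximation error and every jump occurs near the score range.

## 3 Problem Setup

**Conformal Inference for Time Series.** Fix $\alpha\in(0,1)$. At time $t$ the prediction set consists of the labels with conformal score at most $q_t$. The score $s_t$ of the true label is then revealed. Write
$$
\mathrm{err}_t=\mathbf 1\{s_t>q_t\},\qquad g_t=\mathrm{err}_t-\alpha .
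$$
All results below hold for each individual sequence of scores.

**Online Conformal Inference.** The quantile loss is
$$
\ell_t(u)=\max\{(1-\alpha)(s_t-u),\,-\alpha(s_t-u)\}.
$$
It is at least $g_t(s_t-u)$, with equality at $u=q_t$. Hence
$$
\ell_t(q_t)-\ell_t(u)\le g_t(u-q_t). \tag{1}
$$
The path length of a comparator sequence $u_1,\dots,u_T$ is $P(u)=\sum_{t=2}^T|u_t-u_{t-1}|$.

## 4 Methodology

### 4.1 Dynamic Dual-feedback Conformal Inference

Let $q_t^*$ be the empirical $(1-\alpha)$-quantile of a window of past scores, let $h$ be a squashing function, and let $B,c,\epsilon>0$. We use the normalisation by $2B$ under which the theorems of [1] are stated:
$$
\rho_t=\min\Big\{\frac{|s_t-q_t|}{2B},1\Big\},\qquad \rho_t^*=\frac{|s_t-q_t^*|}{2B}.
$$
The actual and estimated feedbacks are
$$
\mathcal A_t=\rho_t\,h\big(c(s_t-q_t)\big),\qquad \mathcal E_t=(1-\rho_t^*)\,h\big(c(s_t-q_t^*)\big).
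$$
With learning rates $\eta_t>0$, the update is
$$
q_{t+1}=q_t+\eta_t(g_t+b_t),\qquad b_t=\mathcal A_t-\epsilon\mathcal E_t. \tag{2}
$$

### 4.2 Theoretical Analysis

We state the results here and prove them in Appendix A.

**Assumption 4.1.** *The scores $s_t$, the empirical thresholds $q_t^*$ and the initial threshold $q_1$ lie in $[-B,B]$.*

**Assumption 4.2.** *The squashing function $h$ is odd and $L_h$-Lipschitz, with $|h(x)|\le d$ and $xh(x)\ge0$ for all $x$.*

This is the setting of [1]. The condition $xh(x)\ge0$ is implicit there in the term "squashing function" and is used in [1, Appendix A.1]. The regret theorem is false without it (Appendix B.2).

The assumptions give $|\mathcal A_t|,|\mathcal E_t|\le d$. Following [1], put
$$
K_+=1-\alpha+d(1+\epsilon),\qquad K_-=\alpha+d(1+\epsilon),\qquad \gamma=cL_h+\frac d{2B}.
$$
We also write
$$
\delta_t=|q_t-q_t^*|,\qquad m_t=d+\frac{\epsilon d}{2B}\,\delta_t .
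$$
The following estimate holds wherever $q_t$ lies.

**Proposition 4.3.** *If $\epsilon\le1$, then $|b_t|\le m_t$, and $b_t(q_t-u)\le 2Bm_t$ for every $u\in[-B,B]$.*

#### 4.2.1 Regret Bound

**Theorem 4.4.** *Let $\epsilon\le1$ and $\eta_t\equiv\eta>0$, and put $R=2B+\eta d(1+\epsilon)$. Under Assumptions 4.1 and 4.2, for all real $u_1,\dots,u_T$,*
$$
\frac1T\sum_{t=1}^T\big(\ell_t(q_t)-\ell_t(u_t)\big)\le \frac{2B^2+R\,P(u)}{\eta T}+\frac1T\sum_{t=1}^T\big(2Bm_t+\eta(1+m_t^2)\big). \tag{3}
$$
*In particular, the average regret is at most*
$$
\begin{aligned}
&\frac{2B^2}{\eta T}+\frac{2B+\eta K_+}{\eta T}P(u)+2\epsilon^2\gamma^2\frac{\eta}{T}\sum_{t=1}^T\delta_t^2\\
&\qquad+\frac{(2B+\eta K_+)\epsilon\gamma}{T}\sum_{t=1}^T\delta_t+(2B+\eta K_+)d+\eta(1+2d^2).
\end{aligned} \tag{4}
$$

Bound (4) is [1, Theorem 4.4], where the path length also includes the nonnegative term $|u_{T+1}-u_T|$.

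**Remark 4.5.** The proof of (3) uses no continuity of $h$. It therefore also covers $h=d\cdot\operatorname{sign}$, and the coefficients in (3) do not grow with the steepness $c$.

#### 4.2.2 Long-run Coverage Analysis

Let $M=\max_{t\le T}\eta_t$, $\Delta_1=\eta_1^{-1}$, and $\Delta_t=\eta_t^{-1}-\eta_{t-1}^{-1}$ for $t\ge2$. Define
$$
W=2B+\big(1+d(1+\epsilon)\big)M,\qquad \beta=\epsilon d+cL_h\big(2B+\max\{\alpha,1-\alpha\}M\big).
$$

**Theorem 4.6.** *Under Assumptions 4.1 and 4.2, for every $\epsilon>0$ and all positive learning rates,*
$$
\Big|\frac1T\sum_{t=1}^T(\mathrm{err}_t-\alpha)\Big|\le\frac{W\|\Delta_{1:T}\|_1}{T}+\beta. \tag{5}
$$
*If $\alpha\le K_+$, the right-hand side is at most*
$$
\frac{\big(2B+(1+2d(1+\epsilon))M\big)\|\Delta_{1:T}\|_1}{T}+(cL_h+\epsilon\gamma)(2B+K_+M). \tag{6}
$$

**Remark 4.7.** Bound (6) is [1, Theorem 4.6], without the hypothesis $\eta_t\le2B/K_+$. The original proof takes $\alpha$ small enough that $K_-\le K_+$, that is, $\alpha\le1/2$. Our condition $\alpha\le K_+$ is weaker, and it holds for every $\alpha$ when $d=1$, as for $\tanh$. Some such condition is necessary, because (6) can fail for $\alpha$ near $1$ (Appendix B.3). Bound (5) holds in all cases.

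## 5 Conclusion

The regret analysis of DDCI needs a bound on the threshold only when the comparator moves. The comparator needs to move only when the miscoverage indicator changes, and at those times the bound is immediate. The argument uses the additional feedback only through its size and Proposition 4.3, so it may be useful for other modified quantile trackers. As in [1], both guarantees retain a bias that does not vanish as $T$ grows.

## Appendix A: Theoretical Analysis

### A.1 Proposition 4.3

*Proof.* The triangle inequality gives $\rho_t\le\rho_t^*+\delta_t/(2B)$. Since $\epsilon\le1$ and $\rho_t\le 1$,
$$
|b_t|\le d\rho_t+\epsilon d(1-\rho_t^*)\le d\rho_t+\epsilon d(1-\rho_t)+\frac{\epsilon d}{2B}\delta_t\le m_t .
$$
This also proves the second claim when $|q_t|\le B$. When $|q_t|>B$, the points $s_t$ and $u$ lie on the same side of $q_t$, so $\mathcal A_t(q_t-u)\le0$. Hence
$$
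b_t(q_t-u)\le\epsilon d\,|q_t-u|\le\epsilon d(2B+\delta_t)\le2Bm_t. \qquad\square
$$

### A.2 Dynamic Regret for Theorem 4.4

*Proof.* Clipping the $u_t$ to $[-B,B]$ increases neither their losses nor their path length, so assume $|u_t|\le B$.

**Freeze the comparator.** Split $1,\dots,T$ into maximal runs on which $g_t$ is constant. On each run, replace all the $u_t$ by their maximum if $g_t>0$, and by their minimum if $g_t<0$. Call the new sequence $v_t$, and set $v_0=v_1$. The run values form a subsequence of $u$, so $P(v)\le P(u)$. By (1),
$$
\ell_t(q_t)-\ell_t(u_t)\le g_t(v_t-q_t). \tag{7}
$$

**Bound the cost of a jump.** Let $y_t=|v_t-v_{t-1}|$. If $y_t>0$, then $g_{t-1}\ne g_t$. Thus $q_{t-1}$ and $q_t$ are neither both above $B$ nor both below $-B$, and so
$$
|q_t-v_t|\le2B+|q_t-q_{t-1}|\le R+\eta|g_{t-1}|.
$$
Using $2\eta|g_{t-1}|y_t-y_t^2\le\eta^2g_{t-1}^2$ and $g_{t-1}^2+g_t^2=\alpha^2+(1-\alpha)^2\le1$, we obtain
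$$
(q_t-v_t)^2-(q_t-v_{t-1})^2\le2|q_t-v_t|y_t-y_t^2\le2Ry_t+\eta^2(1-g_t^2). \tag{8}
$$
This holds trivially when $y_t=0$.

**Expand the square.** By (2), then (8) and Proposition 4.3,
$$
\begin{aligned}
2\eta g_t(v_t-q_t)&=(q_t-v_t)^2-(q_{t+1}-v_t)^2+2\eta b_t(q_t-v_t)+\eta^2(g_t+b_t)^2\\
&\le(q_t-v_{t-1})^2-(q_{t+1}-v_t)^2+2Ry_t+4\eta Bm_t+2\eta^2(1+m_t^2),
\end{aligned}
$$
where we used $1-g_t^2+(g_t+b_t)^2\le1+g_t^2+2b_t^2\le2(1+m_t^2)$.

Sum over $t$. The squares telescope to at most $(q_1-v_1)^2\le4B^2$, and $\sum_t y_t\le P(u)$. Dividing by $2\eta T$ and applying (7) proves (3).

Finally, (4) follows from $2B\le R\le2B+\eta K_+$, $\ m_t\le d+\epsilon\gamma\delta_t$ and $m_t^2\le2d^2+2\epsilon^2\gamma^2\delta_t^2$. $\square$

### A.3 Coverage Analysis for Theorem 4.6

*Proof.* We show that
$$
\sum_{t=1}^T(g_t-\beta)\le W\|\Delta_{1:T}\|_1. \tag{9}
$$
The argument does not depend on how ties $s_t=q_t$ are resolved. The other half of (5) therefore follows by negating all scores and thresholds and exchanging $\alpha$ with $1-\alpha$, which preserves $W$ and $\beta$.

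If $\beta\ge1-\alpha$, then (9) is trivial. Otherwise $\epsilon d<1-\alpha$ and $cL_hM<1$. A threshold below $-B$ then rises, because $g_t+b_t\ge1-\alpha-\epsilon d>0$ there. No update falls by more than $K_-M$, so $q_t\ge-B-K_-M$ for all $t\le T+1$.

Put $U=B+(1-\alpha)M$ and $z_t=\min\{q_t,U\}$. The $z_t$ lie in an interval of length $W$. We claim that
$$
z_t+\eta_t(g_t-\beta)\le z_{t+1}. \tag{10}
$$
The left-hand side is at most $U$, since $g_t>0$ forces $z_t\le B$. To compare it with $q_{t+1}$, note that
$$
\mathcal A_t\ge-cL_h\max\{q_t-s_t,0\}\ge-cL_h(U+B+q_t-z_t).
$$
Hence $b_t\ge-\beta-cL_h(q_t-z_t)$. As $\eta_tcL_h<1$, the update gives $q_{t+1}\ge z_t+\eta_t(g_t-\beta)$, proving (10).

Summing by parts, as in [4],
$$
\sum_{t=1}^T(g_t-\beta)\le\sum_{t=1}^T\frac{z_{t+1}-z_t}{\eta_t}=\sum_{t=1}^T\Delta_t(z_{T+1}-z_t)\le W\|\Delta_{1:T}\|_1 .
$$
This proves (5). Bound (6) follows from $\epsilon d\le2B\epsilon\gamma$ and $\max\{\alpha,1-\alpha\}\le K_+$. $\square$

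## Appendix B: Additional Examples

### B.1 The Original Threshold Bound Fails

Proposition 4.3 of [1] asserts that $q_t\le B+K_+\eta$ for a fixed $\eta\le2B/K_+$. Take the default parameters of [1], namely $\alpha=0.1$, $\epsilon=0.2$, $c=1/2$ and $h=\tanh$. Let $B=q_1=1000$ and $\eta=1$, so the asserted bound is $1002.1$.

Let the scores, including the warm-up scores, repeat the pattern $1000,990,990,990,990$. A window of length $100$ gives $q_t^*=1000$.

Whenever $q_t\le1010$, we have $g_t+\mathcal A_t\ge-0.11$. The term $-\epsilon\mathcal E_t$ vanishes once per period and equals $0.2\cdot0.995\tanh5>0.19$ at the other four steps. Each period spent at or below $1010$ thus raises the threshold by at least $0.76-0.55=0.21$. The threshold eventually exceeds $1010$.

### B.2 The Sign of the Squashing Function

Take $h=-\tanh$, $c=10$, $\alpha=0.1$, $B=d=\eta=q_1=1$ and $s_t=q_t^*=u_t=0$. Then $\mathcal E_t=0$, so the trajectory does not depend on $\epsilon$. Every update raises $q_t$ by at least $\frac12\tanh10-0.1>0.39$.

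At $T=1000$ the average regret exceeds $19$, whereas (4) tends to $6.902$ as $\epsilon\downarrow0$. Oddness, boundedness and Lipschitz continuity alone therefore do not imply (4).

### B.3 Miscoverage Levels Near One

Take $\alpha=0.999$, $d=10^{-3}$, $c=10^{-4}$, $\epsilon=0.1$, $B=1$ and $\eta=500<2B/K_+$. Let $h$ be clipping to $[-d,d]$, so $L_h=1$, and let $s_t=q_t^*=q_1=0$.

After a covered step the threshold is at least $-500$. It rises by $1$ per step while $q_t\le-10$, and by at least $1/2$ while $-10<q_t<0$. Consecutive covered steps are therefore at most $521$ apart.

The lower limit of the absolute coverage gap is then at least $1/521-0.001>9\times10^{-4}$. However, (6) tends to $1.6\times10^{-4}\cdot3.05<5\times10^{-4}$, so it cannot hold for all $\alpha$.
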